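# A Computable Sharp Threshold for Centrally Controlled Swarms under Distributional Reach-avoidance Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) can be read as a deterministic transformer of probability distributions, and a main use of this reading is to model swarms of identical robots. A real swarm has finitely many robots, and their empirical distribution fluctuates. Since reach-avoidance has no deadline, fluctuations that are exponentially unlikely in one step can decide the outcome, and the distributional model can give the wrong answer for all large swarms.

We study $N$ robots that move independently in a finite MDP under a central controller, which sees every robot and chooses an action for each. The safe and target sets are defined by Lipschitz functions, which covers polytopes. We prove that every instance has a critical margin $r^*$. Each smaller margin can be achieved with probability $1-e^{-\Omega(N)}$, and each larger one only with probability $e^{-\Omega(N)}$. No ergodicity, convexity or discounting is assumed. We show that $r^*$ can be approximated to any precision in exponential time, using certificates for a single swarm size. The associated gap problem is EXPTIME-complete, where hardness uses a non-convex safe set. Finally, up to an arbitrarily small loss of margin, the distributional model describes exactly what large swarms can achieve in subexponential time.

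## 1 Introduction

**Swarms as distributions.** Suppose that many robots move in the same MDP, that most of them must eventually gather in a goal region, and that a narrow passage must never be overcrowded. This requirement concerns the distribution of robots over states. Akshay, Chatterjee, Meggendorfer and Žikelić [1] formalize it as *distributional reach-avoidance*: the stream of distributions induced by a policy must stay in a safe set until it enters a target set. They synthesize policies together with certificates, and one attraction of their method is that its cost does not depend on the number of robots.

**Swarms as finite populations.** The system that is deployed has some finite number $N$ of robots. Over a fixed number of steps, the law of large numbers ties it to the distributional model. Over unbounded time, rare fluctuations do occur. A controller may wait for a helpful one, provided it survives the harmful ones that come first. This leads to three questions.

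1. *Limit.* Does the optimal probability of success converge as $N$ grows?
2. *Faithfulness.* Which part of the behaviour of large swarms does the distributional model capture?
3. *Certification.* Can one finite computation prove, or refute, that all large swarms can carry out a task?

**Prior work and challenges.** Exact distributional reachability is Skolem-hard even for Markov chains [2], and model checking MDPs against distributional $\omega$-regular properties is undecidable [3]. The algorithms of [1,4,5] therefore search for certificates within a template, and an unsuccessful search does not refute the property. These results concern the distributional model. For a fixed $N$, the swarm is a finite MDP and can be solved by linear programming. The difficulty is to relate different values of $N$. Changing $N$ rescales the exponents of all rare events, and their effects accumulate over exponentially many steps.

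**Contributions.** All results concern central control of independently moving robots. They are stated in terms of a *margin* $r$, which tightens the safe and target sets when positive and relaxes them when negative.

1. *Sharp threshold.* There is a critical margin $r^*$ below which the optimal success probability tends to one, and above which it tends to zero, exponentially fast in $N$ (Theorem 1). We make no claim at $r=r^*$.
2. *Scope of the distributional model.* The optimal margin $r_{\rm dist}$ of that model is at most $r^*$ and can be smaller. Margins below $r_{\rm dist}$ take bounded time. Margins strictly between $r_{\rm dist}$ and $r^*$ take time $e^{\Theta(N)}$ (Theorems 1 and 2).
3. *Algorithm and certificates.* For piecewise affine specifications, we approximate $r^*$ in exponential time and produce certificates of success or failure for all large $N$ (Theorem 3). This is optimal when non-convex safe sets are allowed (Proposition 1).

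**Related work.** Further results on distribution transformers include algorithms for uninitialized safety [6], reachable-set computations [7] and approximate verification of Markov chains [8]. Fu and Dubey [9] synthesize policies for finite populations under aggregate reach-avoid chance constraints, using Cantelli-type bounds.

Mean-field control proves convergence to the deterministic model for finite-horizon and discounted objectives [10,11]. For our objective that convergence is false (Example 1). Population control [12,13] also treats unbounded time and all population sizes, but there one action is broadcast to everyone and all agents must reach a goal. To our knowledge, neither the existence nor the computability of $r^*$ was known.

Our proofs borrow several ideas. Margins follow the robust semantics of temporal logic [14]. Competition between rare events is the subject of Freidlin–Wentzell theory [15]. Lemma 6 is in the spirit of the blowing-up lemma [16], and drawing random moves in advance from stacks is a device used in [17]. Steering real agents along a simulated system appears in work on restless bandits [18].

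## 2 Preliminaries

We write $\Delta(S)$ for the distributions on a finite set $S$, and $\|\cdot\|$ for the $\ell_1$-norm. Logarithms are natural.

**Markov decision processes.** An MDP $M$ has a set $S$ of $n$ states and a set of $m$ available state-action *pairs*, at least one at each state. A pair $z$ at state $s_z$ leads to $s$ with rational probability $P(z,s)$. Let $p$ be the least positive transition probability and $|M|$ the encoding length. A policy maps finite paths to distributions over available actions. From an initial distribution $\mu_0$, it induces the *stream* $\mu_0,\mu_1,\dots$, where $\mu_t$ is the law of the state at time $t$.

**Swarms.** The *$N$-swarm* consists of $N$ robots in $M$. At each step a *controller*, which sees the whole history and may randomize, assigns an action to each robot. The robots then move independently. The *configuration* $X_t\in\mathbb N^S$ counts the robots at each state. The initial configuration $x_N$ is a fixed rounding of $N\mu_0$, with total $N$ and error less than one at each state.

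By symmetry, the swarm is a finite MDP on configurations. An action of this *counting MDP* specifies how many robots use each pair.

**Specifications.** A specification consists of two $1$-Lipschitz functions $h,g:\Delta(S)\to\mathbb R$. They define safe sets $H_r=\{h\ge r\}$ and target sets $T_r=\{g\ge r\}$. A sequence of distributions *wins with margin $r$ at time $t$* if its $t$-th term lies in $T_r$ and all earlier terms lie in $H_r$. Moving every term by at most $\varepsilon$ costs at most $\varepsilon$ in margin.

For a polytope $H$ as in [1], let $h$ be the minimum of its defining affine functions, suitably scaled. Then $H_r\subseteq H\subseteq H_0$ for all $r>0$, whether or not the inequalities are strict. Targets are treated in the same way.

**Example 1.** There are two states $A,B$, and in each step every robot moves to a uniformly random state. Let $\mu_0$ be uniform, $h(\mu)=\mu(A)-0.1$ and $g(\mu)=\mu(A)-0.7$. The stream is constant, so it wins only with margins $r\le-0.2$.

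For $-0.2<r<0.3$, the swarm wins if the fraction at $A$ exceeds $1/2$ by at least $0.2+r$ before it falls short of $1/2$ by more than $0.4-r$. The smaller deviation is exponentially more likely. Hence the success probability tends to one for $r<0.1$ and to zero for $r>0.1$. At margin $0$, large swarms succeed although the distributional model fails.

## 3 Swarm Reach-avoidance Problems

Let $V_N(r)$ be the maximal probability, over controllers, that the sequence $(X_t/N)_t$ wins with margin $r$. Let $V_N(r,\tau)$ be the maximal probability of doing so at some time $t\le\tau$. Both are non-increasing in $r$. Let $r_{\rm dist}$ be the supremum of the margins with which some stream from $\mu_0$ wins.

We call $r^*$ the *critical margin* if $V_N(r)\to1$ for all $r<r^*$ and $V_N(r)\to0$ for all $r>r^*$. Theorem 1 shows that it exists.

For computational questions, $\mu_0$ is rational and $h,g$ are *piecewise affine*. By this we mean that they are built by $\min$ and $\max$ from rational affine functions whose linear coefficients lie in $[-1,1]$.

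> **Swarm Reach-avoidance.** The input is $M,\mu_0,h,g$ and a rational $\varepsilon\in(0,1]$ written in binary.
>
> (i) The **Margin problem** asks for $r^*$ up to additive error $\varepsilon$.
>
> (ii) The **Gap problem** asks whether $r^*\ge\varepsilon$ or $r^*\le-\varepsilon$, given that one of the two holds.

**Hardness.** A controller that waits for a very rare event must withstand all the less rare ones. Noise can therefore play the part of an opponent. Appendix E turns this into a lower bound.

**Proposition 1.** *The Gap problem is EXPTIME-hard, even if $g$ is affine. The reduction uses both $\min$ and $\max$ in $h$.*

## 4 Proving a Sharp Threshold

The next two theorems hold with an integer $B=2^{\mathrm{poly}(|M|)}$, where the polynomial is universal. In particular, $B$ does not depend on $\mu_0$, $h$ or $g$. For $\varepsilon\in(0,1]$, put
$$c=(\varepsilon/B)^{4n+24},\qquad N_\varepsilon=\lceil c^{-2}\rceil .$$

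**Theorem 1 (Sharp threshold).** *For every MDP, initial distribution and $1$-Lipschitz specification, there is a real number $r^*$ such that, for all $\varepsilon\in(0,1]$ and $N\ge N_\varepsilon$,*
$$V_N\big(r^*-\varepsilon,\;e^{N/c}\big)\ge1-e^{-cN}\qquad\text{and}\qquad V_N(r^*+\varepsilon)\le e^{-cN}.$$

The proof, in Appendices A and B, runs as follows. At a small cost in margin, the controller keeps a few robots in reserve. By exchanging working robots with reserve robots, it can make a small correction in almost every step, and the cost of these corrections does not accumulate.

Corrections improve the odds of good outcomes against bad ones by a factor exponential in $N$. To exploit this over unbounded time, we sort the values of an optimal value function for $N$ robots and raise the gaps between consecutive values to the power $N'/N$. The new gaps define a submartingale for $N'$ robots. This transfers a small success probability at size $N$ to an overwhelming one at any size $N'$ between $N/2$ and $2N$. The loss in margin is polynomially small in $N$, so it is summable over repeated doublings.

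**The distributional model.** Part (a) of the next theorem is the usual law of large numbers. Part (b) is a converse that holds for exponentially long, against all controllers. The proof is in Appendix C.

**Theorem 2 (Subexponential time).** *In the setting of Theorem 1:*

(a) *For each $r<r_{\rm dist}$ there is a $\tau$, independent of $N$, with $V_N(r,\tau)\to1$. Hence $r_{\rm dist}\le r^*$.*

(b) *For all $\varepsilon\in(0,1]$ and $N\ge N_\varepsilon$, we have $V_N(r_{\rm dist}+\varepsilon,\,e^{cN})\le e^{-cN}$.*

Together the theorems give three regimes. All three occur in Example 1, where $r_{\rm dist}=-0.2$ and $r^*=0.1$.

| Margin | Limit of $V_N(r)$ | Time needed for likely success |
|---|---|---|
| $r<r_{\rm dist}$ | $1$ | bounded |
| $r_{\rm dist}<r<r^*$ | $1$ | $e^{\Theta(N)}$ |
| $r>r^*$ | $0$ | no time suffices |

## 5 Algorithm for All Large Swarms

Theorem 1 lets standard finite-state certificates for one swarm size speak for all larger sizes. Below, $\mathbb E_{x,y}[u]$ is the expected value of $u$ after action $y$ is taken in configuration $x$.

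**Definition 1.** Fix $N$ and $r$, and let $u$ map configurations to $[0,1]$. It is a *success certificate* if:

1. $u(x_N)\ge1/2$;
2. $u(x)=0$ whenever $x/N\notin H_r\cup T_r$;
3. whenever $u(x)>0$ and $x/N\notin T_r$, some action $y$ has $\mathbb E_{x,y}[u]>u(x)$.

It is a *failure certificate* if:

1. $u(x_N)\le1/2$;
2. $u(x)=1$ whenever $x/N\in T_r$;
3. whenever $x/N\in H_r\setminus T_r$, every action $y$ has $\mathbb E_{x,y}[u]\le u(x)$.

**Input.** The algorithm receives an instance as in Section 3 and a rational margin $r$.

**Step 1 – Fixing the size.** Build the counting MDP for $N=N_\varepsilon$.

**Step 2 – Solving one swarm.** Using linear programming, compute the optimal winning probabilities $v(x)$ and an optimal memoryless controller [19].

**Step 3 – Extracting a certificate.** If $v(x_N)\le1/2$, return $v$. Otherwise let $t(x)$ be the expected time, under that controller, until $T_r$ or a configuration with $v=0$ is reached. Return $u=\max(0,v-\theta t)$, with $\theta>0$ chosen so that $u(x_N)\ge1/2$.

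The following theorem is proved in Appendix D.

**Theorem 3.** *Consider piecewise affine specifications, and certificates for size $N_\varepsilon$ and margin $r$.*

*Soundness: A success certificate implies $V_N(r-2\varepsilon)\ge1-e^{-cN}$ for all $N\ge N_\varepsilon$. A failure certificate implies $V_N(r+2\varepsilon)\le e^{-cN}$ for all $N\ge N_\varepsilon$.*

*Completeness: The algorithm always returns a certificate. It returns a success certificate if $r\le r^*-\varepsilon$, and a failure certificate if $r\ge r^*+\varepsilon$.*

*Complexity: The algorithm runs in exponential time. For a fixed MDP, its time is polynomial in $1/\varepsilon$ and the remaining input. The Margin problem is solvable within the same bounds, and the Gap problem is EXPTIME-complete.*

## 6 Conclusion

Reach-avoidance for large centrally controlled swarms has a sharp and computable threshold. The distributional model has a threshold of its own, which describes what is possible in subexponential time. Our bound on $N_\varepsilon$ is far too large for practical use, and we have not tried to optimize it. We leave open the behaviour at the critical margin, the exact complexity when both sets are convex, and the case of robots that observe only part of the swarm.

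## References

[1] S. Akshay, K. Chatterjee, T. Meggendorfer, Đ. Žikelić. Certified policy verification and synthesis for MDPs under distributional reach-avoidance properties. IJCAI, 2024. arXiv:2405.04015.

[2] S. Akshay, T. Antonopoulos, J. Ouaknine, J. Worrell. Reachability problems for Markov chains. Inf. Process. Lett., 2015.

[3] V. A. Korthikanti, M. Viswanathan, G. Agha, Y. Kwon. Reasoning about MDPs as transformers of probability distributions. QEST, 2010.

[4] S. Akshay, K. Chatterjee, T. Meggendorfer, Đ. Žikelić. MDPs as distribution transformers: affine invariant synthesis for safety objectives. CAV, 2023.

[5] S. Akshay, O. Neysari, Đ. Žikelić. Omega-regular verification and control for distributional specifications in MDPs. CONCUR, 2025.

[6] S. Akshay, B. Genest, N. Vyas. Distribution-based objectives for Markov decision processes. LICS, 2018.

[7] Y. Gao, A. Abate, L. Xie, K. H. Johansson. Distributional reachability for Markov decision processes: theory and applications. IEEE Trans. Autom. Control, 2024.

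[8] M. Agrawal, S. Akshay, B. Genest, P. S. Thiagarajan. Approximate verification of the symbolic dynamics of Markov chains. J. ACM, 2015.

[9] J. Fu, A. Dubey. Policy synthesis for finite populations of MDP agents under aggregate reach-avoid chance constraints. arXiv:2610.12028, 2026.

[10] N. Gast, B. Gaujal. A mean field approach for optimization in discrete time. Discrete Event Dyn. Syst., 2011.

[11] M. Motte, H. Pham. Mean-field Markov decision processes with common noise and open-loop controls. Ann. Appl. Probab., 2022.

[12] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. Godbole. Controlling a population. Log. Methods Comput. Sci., 2019.

[13] T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. Log. Methods Comput. Sci., 2021.

[14] G. Fainekos, G. Pappas. Robustness of temporal logic specifications for continuous-time signals. Theor. Comput. Sci., 2009.

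[15] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[16] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. Z. Wahrsch. verw. Gebiete, 1976.

[17] D. B. Wilson. Generating random spanning trees more quickly than the cover time. STOC, 1996.

[18] Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. NeurIPS, 2023.

[19] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[20] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

# Appendix

## A Tools

**Conventions.** The notation $O(\cdot)$ hides factors that depend only on $M$ and are at most $2^{\mathrm{poly}(|M|)}$. We use a parameter $\eta\in(0,\eta_0]$, where $\eta_0=2^{-\mathrm{poly}(|M|)}$ is small enough for the finitely many estimates below. Put
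$$\delta=\eta^{n+6}.$$
A size $N$ is *admissible* if $N\ge\delta^{-8}$. Then $\delta^4N\ge\sqrt N$, and every term $O(\log N)$ below is at most $\delta^4N$. All sizes in Lemmas 2–7 are admissible.

### A.1 End components

An *end component* is a set of states, with a nonempty set of pairs at each, that is closed under these pairs and strongly connected by them. The maximal end components (MECs) are disjoint [19]. States and pairs in a MEC are *recurrent*, and all others are *transient*. A recurrent state may have transient pairs.

A robot at a recurrent state *idles* by choosing uniformly among the recurrent pairs there. Idling makes each MEC an irreducible Markov chain, whose cyclic classes we simply call *classes*. There is a permutation $\sigma$ of the classes such that each recurrent pair in a class $C$ leads into $\sigma(C)$.

The *colour* of a robot in class $C$ at time $t$ is $\sigma^{-t}(C)$. Recurrent pairs preserve colours. Put
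$$D=n^2\,n!,\qquad \rho=(p/m)^{n^3},\qquad L=\lceil np^{-n}\rceil.$$
Since $\sigma^D$ is the identity, a colour is determined by the state and by $t\bmod D$.

**Lemma 1.** (a) *After idling for $D$ steps, a robot is at any given state of its starting class with probability at least $\rho$.*

(b) *There is a function $\ell:S\to[0,L]$, constant on each MEC, with $\ell(s_z)\ge1+\sum_sP(z,s)\ell(s)$ for every transient pair $z$.*

*Proof.* (a) Let $d\le n$ be the period. The $d$-step chain on a class is primitive, so its $n^2$-th power is positive by Wielandt's bound. The entries of that power are at least $\rho$. Apply this to the last $dn^2$ steps.

(b) Collapse each MEC to one state, delete the recurrent pairs, and give each collapsed state an action that stops. The result has no end component, so every policy stops almost surely. Let $\ell$ be the maximal expected number of moves before stopping. The claimed inequality is the Bellman inequality. An optimal memoryless deterministic policy stops within $n$ steps with probability at least $p^n$ from every state, so $\ell\le L$. ∎

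### A.2 Stacks

For each transient pair $z$ and residue $\varphi$ modulo $D$, draw an independent infinite *stack* of i.i.d. states with law $P(z,\cdot)$. A robot that uses $z$ at a time congruent to $\varphi$ moves to the first unread entry of that stack. This does not change the law of the swarm.

The stacks are *typical* if, for every stack $(z,\varphi)$, state $s$ and $k\le2LN$, the number of occurrences of $s$ among the first $k$ entries is within $\delta N$ of $kP(z,s)$.

**Lemma 2.** *The stacks are typical with probability at least $1-e^{-\delta^3N}$. If they are typical, every run of the $N$-swarm uses transient pairs fewer than $2LN$ times in total.*

*Proof.* Hoeffding's maximal inequality bounds the probability of atypical stacks by $2Dmn\,e^{-\delta^2N/L}\le e^{-\delta^3N}$.

For the second claim, move the robots one at a time. The sum of $\ell$ over all robots stays in $[0,LN]$, and recurrent pairs do not change it. After $2LN$ uses of transient pairs it would have decreased by at least $2LN-DmnL\delta N>LN$, which is impossible. ∎

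### A.3 A depot of reserve robots

Put $b=\lceil\eta N\rceil$ and $\kappa=e^{-\eta N/5}$. The *depot swarm* starts with *active* robots in configuration $x_N$. At each time the depot is *closed* with probability $\kappa$ and otherwise *open*, independently of the past. Having seen this, and before assigning actions, the controller may:

- *retire* any active robots that are at recurrent states;
- *hire* up to $b$ new robots at each recurrent state, if the depot is open;
- *discard* active robots anywhere, up to $b$ in the whole run.

The *balance* of a colour is the number of robots hired with that colour so far, minus the number retired with it. After the operations of each step, every balance must lie in $[-b,b]$.

**Lemma 3.** *The $N$-swarm can simulate any controller of the depot swarm so that, surely and at all times, $X_t$ is within $O(\eta N)$ of the active configuration, both before and after the operations.*

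*Proof.* Let $b'=\lceil2b/\rho\rceil$. The controller adds $Db'+b$ fictitious robots of each colour and simulates their moves with its own randomness. They start as idle robots at time $-D$. Retired robots become idle, and discarded robots act arbitrarily. By the balance condition, each colour always has between $Db'$ and $Db'+2b$ idle robots.

At each time $t\ge-D$, after the operations, form a *squad* from $b'$ idle robots of each colour that belong to no other squad. It supplies the hires at time $t+D$ and is then dissolved. At most $D$ squads exist at once, so there are enough idle robots.

By Lemma 1(a) and Chernoff's bound, the squad has at least $b$ members at every recurrent state at time $t+D$, except with probability at most $ne^{-b/4}\le\kappa$. This holds for all starting positions of its members. Declare the depot open only in this event, and use an extra coin to make the conditional probability exactly $1-\kappa$. The moves of the squad influence nothing else before time $t+D$. Hence the simulated process has the law of the depot swarm.

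The real and active configurations differ by at most the total number of fictitious, idle and discarded robots, which is $O(b)$. ∎

## B Proof of Theorem 1

### B.1 Exponential time suffices

Put $\tau_N=\exp(\eta^{-n-1}N)$.

**Lemma 4.** $V_N(r-O(\eta),\tau_N)\ge V_N(r)-e^{-N}$.

*Proof.* Let $v(x)$ be the optimal probability of winning with margin $r$ from $x$, and fix an optimal memoryless deterministic controller. Call $x$ *live* if $v(x)>0$ and $x/N\notin T_r$. Live configurations are safe. Let $d(x)$ be the length of a shortest winning run from $x$ under this controller.

At a live $x$, the value $v(x)$ is the average of $v$ over the successors. So either some successor has larger $v$, or all have the same $v$ and one has smaller $d$. Order the configurations totally, refining the lexicographic order on $(v,-d)$. Every live configuration then has a larger successor, which is reached with probability at least $p^N$.

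Put two configurations in the same *cell* if they agree on transient states, have the same total in every class, and have the same $\lfloor x(s)/b\rfloor$ for all $s$. When the depot is open, hiring and retiring can replace a configuration by any other in its cell, leaving all balances at zero.

Control the depot swarm as follows. If the depot is open, pass to the largest configuration in the current cell. Then stop if the configuration is not live, and otherwise play the fixed controller. The value $v$ is a bounded submartingale. So, provided that it stops almost surely, the sequence of configurations after the operations wins with probability at least $V_N(r)$.

Call a step *lucky* if it leads to a larger successor and the depot is then open. This has conditional probability at least $p^N/2$. While no transient pair is used, transient states are empty and the class totals depend only on $t\bmod D$. During such a period at most $R=D\lceil2/\eta\rceil^n$ cells can be visited. Consecutive lucky steps end in strictly increasing cell maxima, and hence in distinct cells. Therefore each block of $R+1$ steps contains a stop or a use of a transient pair with conditional probability at least $(p^N/2)^{R+1}$.

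Replacements within a cell preserve the sum of $\ell$ over the robots. By Lemma 1(b), the expected number of uses of transient pairs is thus at most $LN$. The expected stopping time is therefore at most
$$(R+1)(LN+1)(2p^{-N})^{R+1}=\exp\big(O(\eta^{-n}N)\big)\le e^{-N}\tau_N .$$
Markov's inequality and Lemma 3 finish the proof. ∎

### B.2 Following a script

Write $t'\sqsubseteq t$ if $0\le t'\le t$ and $t'\equiv t\pmod D$.

A *script for size $N$* is a randomized procedure that generates distributions $\nu_0,\dots,\nu_\tau$, where $\|\nu_0-x_N/N\|\le\delta$. It may stop at any point. Round $t$ has three parts.

1. The script splits the mass $\nu_t(s)$ of each state into masses $y_t(z)\ge0$ on the pairs at $s$.
2. It receives a fresh *sample* $o_t$. For each recurrent pair $z$, the numbers $o_t(z,s)$ count the outcomes of $\lfloor Ny_t(z)\rfloor$ independent draws from $P(z,\cdot)$.
3. It splits each $y_t(z)$ into masses $w_t(z,s)\ge0$ on the support of $P(z,\cdot)$, and sets $\nu_{t+1}(s)=\sum_zw_t(z,s)$.

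The completed rounds must satisfy two conditions.

**(S1)** Restricted to recurrent pairs, $\|w_t-o_t/N\|\le\delta$.

**(S2)** The mass put on transient pairs, summed over all rounds, is at most $2L$. For every transient $z$ and all $s,t$,
$$\Big|\sum_{t'\sqsubseteq t}\big(w_{t'}(z,s)-P(z,s)\,y_{t'}(z)\big)\Big|\le\delta.$$

So a script may alter recurrent outcomes slightly in every round, while its transient outcomes must have nearly the right cumulative frequencies.

**Lemma 5.** *Suppose that a script for size $N$ puts mass on transient pairs in at most $J$ rounds. The $N$-swarm has a controller, coupled with the script, such that $\|X_t/N-\nu_t\|=O(\eta)$ for all $t\le\tau$, except with probability at most*
$$e^{-\delta^3N}+Je^{-\eta N/5}+\mathbb E[\tau]\exp(-\eta^{-n-2}N).$$

*Proof.* We describe a controller of the depot swarm that ignores the limits involving $b$. We then show that on a good event it respects them and stays close to the script. The actual controller stops using the depot just before a first violation, and Lemma 3 applies to it.

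*The controller.* Let $Y_t(z)$ be the number of active robots assigned to $z$ at time $t$, and $W_t(z,s)$ the number of them that move to $s$. For transient $z$, define the *backlog*
$$e_t(z)=\sum_{t'\sqsubseteq t}\big(Ny_{t'}(z)-Y_{t'}(z)\big),$$
which is zero for $t<0$. The *demand* of a pair $z$ at time $t$ is $\lfloor Ny_t(z)\rfloor$ if $z$ is recurrent, and $\lfloor e_{t-D}(z)+Ny_t(z)\rfloor$ if $z$ is transient.

Robots exceeding the total demand at a state are retired if the state is recurrent, and discarded otherwise. If the depot is open, shortages at recurrent states are filled by hiring. The robots are then assigned to pairs without exceeding any demand. Thus $e_t(z)\ge0$, and $e_t(z)<1$ if the demand of $z$ is met.

Let $f_t$ be the total unmet demand of recurrent pairs. The sample $o_t$ consists of the moves on recurrent pairs, completed by $f_t$ simulated draws. It has the prescribed law even given the past and all openings of the depot. Hence the script is independent of the openings.

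*The good event.* Generate transient moves from stacks, and put $k=\lceil\eta^{-n-4}\rceil$. We require that:

- the stacks are typical;
- the depot is open in every round in which the script puts mass on a transient pair;
- the depot is not closed at $k$ consecutive times before $\tau$.

By independence, this fails with probability at most $e^{-\delta^3N}+J\kappa+\mathbb E[\tau]\kappa^k$, which is within the stated bound. Assume from now on that it holds.

*Transient pairs.* A transient pair at a recurrent state always has its demand met. Indeed, by induction its backlog is below one, so its demand is zero unless $y_t(z)>0$, and then the depot is open.

Backlogs are nonnegative, so by (S2) no stack is read beyond entry $2LN$. Typicality and (S2) give, for transient $z$,
$$\Big|\sum_{t'\sqsubseteq t}\big(Nw_{t'}(z,s)-W_{t'}(z,s)\big)-P(z,s)e_t(z)\Big|\le2\delta N.\tag{1}$$

Let $s$ be a transient state, and let $d_t(s)$ count the robots discarded there at times $t'\sqsubseteq t$. Only transient pairs lead to $s$. Compare arrivals and departures at $s$ at these times, in the script and in the swarm. By (1), and allowing $\delta N$ for the initial difference,
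$$\Big|\sum_{z\text{ at }s}e_t(z)-d_t(s)-\sum_zP(z,s)e_{t-1}(z)\Big|\le3m\delta N.\tag{2}$$
Here and below, sums of backlogs range over transient pairs.

When a robot is discarded at $s$, all demands at $s$ are met, so the first sum in (2) is less than $m$. The last sum is nonnegative. It follows that $d_t(s)\le4m\delta N$ at all times. Substituting into (2),
$$\sum_{z\text{ at }s}e_t(z)\le\sum_zP(z,s)e_{t-1}(z)+7m\delta N.$$
This also holds at recurrent states, where the left side is less than $m$.

Multiply by $\ell(s)$ and sum over $s$. With $\Lambda_t=\sum_z\ell(s_z)e_t(z)$, Lemma 1(b) gives
$$\Lambda_t\le(1-1/L)\Lambda_{t-1}+7mnL\delta N.$$
Hence $\|e_t\|\le\Lambda_t=O(\delta N)$. Together with (1), this shows that on transient pairs the sums of $Ny-Y$ and of $Nw-W$ over $t'\sqsubseteq t$ are $O(\delta N)$. Each single term is a difference of two such sums, so it is $O(\delta N)$ too. The total number of discarded robots is also $O(\delta N)$.

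*Recurrent pairs.* Let $E_t$ be the distance between $N\nu_t$ and the active configuration before the operations at time $t$. Then $E_0\le\delta N$. By (S1) and the bounds just proved,
$$E_{t+1}\le f_t+O(\delta N).$$
If the depot is open, then $f_t=0$. If it is closed, the total demand at each recurrent state $s$ is at most $N\nu_t(s)$, so $f_t\le E_t$. Thus $E_t$ and $f_t$ are always $O(k\delta N)=O(\eta^2N)$.

*The limits.* At most $E_t+m$ robots are hired at time $t$. For a fixed colour, the number of robots on recurrent pairs at time $t$ equals its initial number, plus its balance, plus all arrivals through transient pairs, minus all departures through transient pairs. The script, scaled by $N$, satisfies the same identity without the balance. Colours depend only on the state and on time modulo $D$, so subtracting the two identities bounds the absolute balance by $f_t+O(\delta N)$.

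Hires, discards and balances are therefore all $O(\eta^2N)\le b$. The limits are respected, and the bound on $E_t$ together with Lemma 3 proves the claim. ∎

### B.3 One step at two sizes

Let $\lambda=N'/N\in[1/2,2]$. Fix numbers $y(z)\in\mathbb N$ on the recurrent pairs, with sum at most $N$. Let $\Gamma$ be the set of possible outcome counts of $y(z)$ draws from each $P(z,\cdot)$, and let $Q$ be their law. Define $\Gamma'$ and $Q'$ in the same way, with $\lfloor\lambda y(z)\rfloor$ draws.

Call $o\in\Gamma$ and $o'\in\Gamma'$ *close* if $\|o/N-o'/N'\|\le\delta$. Put $K=\exp(\delta^3N/2048)$.

**Lemma 6.** *Every $o'\in\Gamma'$ is close to some $o\in\Gamma$. Let $A\subseteq\Gamma$, let $A'$ be the set of elements of $\Gamma'$ close to an element of $A$, and put $a=Q(A)$ and $a'=Q'(A')$.*

(i) *If $a\ge e^{-\delta^2N/64}$, then $1-a'\le K^{-2}(1-a)^\lambda$.*

(ii) *If $a<e^{-\delta^2N/64}$, then $a'\ge K^2a^\lambda$.*

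*In both cases, $a'\ge a^\lambda/2$ and $1-a'\le4(1-a)^\lambda$.*

*Proof.* Let $\Omega$ be the polytope of nonnegative arrays $w(z,s)$ that are supported on possible transitions and have row sums $y(z)/N$. By rounding, every point of $\Omega$ is within $O(1/N)$ of both $\Gamma/N$ and $\Gamma'/N'$, and every point of $\Gamma'/N'$ is within $O(1/N)$ of $\Omega$. This gives the first claim.

Define
$$I(w)=\sum_{z,s}w(z,s)\log\frac{w(z,s)}{P(z,s)\sum_{s'}w(z,s')}.$$
The method of types [20, Ch. 11] states that $j$ draws from a law $P_0$ on $n$ points have a given feasible empirical law $P_1$ with probability between $(j+1)^{-n}e^{-j\,\mathrm{KL}(P_1\|P_0)}$ and $e^{-j\,\mathrm{KL}(P_1\|P_0)}$. Also, moving $w$ by $O(1/N)$ changes $I(w)$ by $O(\log N/N)$. So, whenever $o/N$ and $o'/N'$ are within $O(1/N)$ of $w$,
$$\log Q(o)=-NI(w)+O(\log N),\qquad\log Q'(o')=-N'I(w)+O(\log N).$$
Both $\log|\Gamma|$ and $\log|\Gamma'|$ are $O(\log N)$.

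On $\Omega$, the function $I$ is convex and vanishes at $\bar w(z,s)=P(z,s)y(z)/N$. Pinsker's inequality gives $I(w)\ge\|w-\bar w\|^2/2$. For $w\in\Omega$, put $\hat w=(1-\delta/4)w+(\delta/4)\bar w$. Then
$$\|\hat w-w\|\le\delta/2,\qquad I(\hat w)\le(1-\delta/4)I(w).$$

(ii) We may assume that $A$ is nonempty. Let $o$ be its most likely element and $w=o/N$. Then $NI(w)\le-\log a+O(\log N)$. A rounding of $\hat w$ to $\Gamma'$ lies in $A'$. Hence
$$\log a'\ge\lambda(1-\delta/4)\log a-O(\log N)\ge\lambda\log a+\delta^3N/512-O(\log N),$$
which proves (ii).

(i) The most likely element $o$ of $A$ has $I(o/N)\le\delta^2/32$, so $\|o/N-\bar w\|\le\delta/4$. We may assume that $A'\ne\Gamma'$. Let $o'$ be the most likely element outside $A'$, and take $w\in\Omega$ within $O(1/N)$ of $o'/N'$. Since $o'$ is not close to $o$, we have $\|w-\bar w\|\ge\delta/2$, and so $I(w)\ge\delta^2/8$.

A rounding of $\hat w$ to $\Gamma$ is close to $o'$, so it lies outside $A$. Thus $\log(1-a)\ge-N(1-\delta/4)I(w)-O(\log N)$. It follows that
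$$\log(1-a')\le-N'I(w)+O(\log N)\le\lambda\log(1-a)-\delta^3N/64+O(\log N),$$
which proves (i).

For the final claim, note that $a'\ge1/2$ in case (i), and $(1-a)^\lambda\ge1/4$ in case (ii). ∎

### B.4 Transfer between sizes

**Lemma 7.** *Let $\lambda=N'/N\in[1/2,2]$. If $V_N(r)\ge e^{-\delta^4N}$, then $V_{N'}(r-O(\eta))\ge1-e^{-\delta^4N'}$.*

*Proof.* We construct a script for size $N'$ that wins with high probability.

*Fixing the stacks.* By Lemma 4, some controller of the $N$-swarm wins with margin $r_1=r-O(\eta)$ by time $\tau_N$ with probability at least $e^{-\delta^4N}-e^{-N}$. By Lemma 2 and averaging, there are typical stacks given which this probability is at least $\frac12e^{-\delta^4N}$.

Fix these stacks. The swarm becomes an MDP whose states $\xi$ record the configuration, the time modulo $D$, and the number of entries read from each stack. Its only randomness comes from recurrent pairs. By Lemma 2 it has at most
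$$(N+1)^nD(2LN+1)^{mD}=e^{O(\log N)}$$
states reachable from the initial state $\xi_0$.

Allow the controller to give up, reward a win with $1$, and charge $\theta=e^{-\delta^4N}/(4\tau_N)$ per step. Let $u$ be the increasing limit of the optimal finite-horizon values. Then $u=1$ at target states and $u=0$ at unsafe non-target states. Elsewhere,
$$u(\xi)=\max\big(0,\ \max_y\mathbb E_{\xi,y}[u]-\theta\big).$$
In particular, $u=1$ only at target states. Moreover $u(\xi_0)\ge\frac14e^{-\delta^4N}$.

List the values of $u$, together with $0$, as $0=v_0<\dots<v_q=1$. Then $\log q=O(\log N)$. Put $\gamma_i=v_i-v_{i-1}$, and say that $\xi$ has *rank* $j$ if $u(\xi)=v_j$.

*The script.* The script keeps a state $\xi$, starting from $\xi_0$, and stops when the rank is $0$ or $q$. Otherwise it takes a maximizing action $y$, announces the masses $y/N$, and receives a sample $o'\in\Gamma'$. Among the outcomes $o\in\Gamma$ close to $o'$, it selects one whose successor state has the largest rank. Transient moves are read from the fixed stacks. The masses $w_t$ are the resulting counts divided by $N$.

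Condition (S1) holds by construction, and (S2) holds by typicality and Lemma 2. The initial distance is at most $n/N+n/N'\le\delta$. At most $2LN$ rounds use transient pairs. If the script stops at rank $q$, it has won with margin $r_1$.

*One round.* Consider a state of rank $j$ with $0<j<q$. Let $a_i$ be the probability that the next rank is at least $i$ under $y$ in the MDP with fixed stacks. Let $a_i'$ be the same probability for the script. These numbers are related as in Lemma 6, and $a_i$ is non-increasing in $i$. The Bellman equation reads
$$G:=\sum_{i>j}\gamma_ia_i=\theta+\sum_{i\le j}\gamma_i(1-a_i).$$
Comparing each sum with its largest term gives
$$\sum_{i>j}(\gamma_ia_i)^\lambda\ge\frac{G^\lambda}{q^2},\qquad\sum_{i\le j}\big(\gamma_i(1-a_i)\big)^\lambda\le qG^\lambda.$$

Define
$$G'=\sum_{i>j}\gamma_i^\lambda a_i',\qquad F'=\sum_{i\le j}\gamma_i^\lambda(1-a_i').$$
The last claim of Lemma 6 gives $G'\ge G^\lambda/(2q^2)$ and $F'\le4qG^\lambda$. One of these two bounds always improves exponentially.

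- If $a_j\ge e^{-\delta^2N/64}$, then case (i) applies to all $i\le j$, so $F'\le K^{-2}qG^\lambda$.
- Otherwise case (ii) applies to all $i>j$, so $G'\ge K^2G^\lambda/q^2$.

Since $K\ge8q^3$ and $\theta\le G\le1$, in both cases
$$G'\ge2KF'\qquad\text{and}\qquad G'\ge\theta^2/(2q^2).\tag{3}$$

*A submartingale.* Put $k_i=K$ for $i\le\operatorname{rank}(\xi_0)$, and $k_i=1$ otherwise. Define
$$\Psi(\xi)=\sum_{i\le\operatorname{rank}(\xi)}k_i\gamma_i^\lambda.$$
By (3), the expected increase of $\Psi$ in each round is at least $G'-KF'\ge\theta^2/(4q^2)$. Since $0\le\Psi\le Kq$,
$$\mathbb E[\tau]\le4Kq^3\theta^{-2}\le\exp(3\eta^{-n-1}N).$$

At rank $0$ we have $\Psi=0$, and at rank $q$ we have $\Psi\le\Psi(\xi_0)+q$. Also $\Psi(\xi_0)\ge K(u(\xi_0)/q)^2$. By optional stopping, the script ends at rank $0$ with probability at most
$$q/\Psi(\xi_0)\le16q^3e^{2\delta^4N}/K.$$

Now apply Lemma 5 at size $N'$, with $J=2LN$. The last probability and each of the three error terms of that lemma are at most $\frac14e^{-\delta^4N'}$. Outside these events, the $N'$-swarm wins with margin $r_1-O(\eta)$. ∎

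### B.5 Passing to the limit

Let $r_N=\sup\{r:V_N(r)\ge1/2\}$. This is finite because $g$ is bounded. Put $\alpha=1/(8n+48)$.

Suppose that $N^{-\alpha}\le\eta_0$. For $\eta=N^{-\alpha}$, every size at least $N$ is admissible. Applying Lemma 7 in both directions gives
$$|r_N-r_{N'}|=O(N^{-\alpha})\qquad\text{for }N\le N'\le2N.$$
Summing a geometric series over repeated doublings extends this bound to all $N'\ge N$. Hence $r_N$ converges to some $r^*$, and $|r_N-r^*|=O(N^{-\alpha})$.

Given $\varepsilon$, now take $\eta=2\varepsilon/B$. Then $\delta^4\ge2c$. Every $N\ge N_\varepsilon$ is admissible and satisfies $|r_N-r^*|=O(\eta)$.

Since $V_N(r_N-\eta)\ge1/2$, Lemma 7 with $N'=N$, followed by Lemma 4, gives
$$V_N(r^*-O(\eta),\tau_N)\ge1-e^{-\delta^4N}-e^{-N}\ge1-e^{-cN}.$$
Since $V_N(r_N+\eta)<1/2$, the contrapositive of Lemma 7 gives
$$V_N(r^*+O(\eta))<e^{-\delta^4N}\le e^{-cN}.$$
Choose $B=2^{\mathrm{poly}(|M|)}$ so that $\eta\le\eta_0$ and the terms $O(\eta)$, here and in Appendix C, are less than $\varepsilon$. Finally, $\tau_N\le e^{N/c}$. ∎

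## C Proof of Theorem 2

(a) Take a policy whose stream wins at some time $\tau$ with a margin larger than $r$, and let every robot follow it independently. The expectation of $X_t/N$ is within $n/N$ of the stream. Hoeffding's inequality and a union bound over $t\le\tau$ give $V_N(r,\tau)\to1$.

(b) Again take $\eta=2\varepsilon/B$. Call a run *regular* if the stacks are typical and, in each of the first $\lfloor e^{cN}\rfloor$ steps, the outcome counts on recurrent pairs are within $\delta N/2$ of their conditional mean in norm. Under any controller, a run is irregular with probability at most
$$e^{-\delta^3N}+2mn\,e^{cN}\exp\big(-\delta^2N/(2m^2n^2)\big)\le e^{-cN}.$$
So, if (b) fails, some regular run wins with margin $r_{\rm dist}+\varepsilon$ at a time $\tau\le e^{cN}$.

Fix this run and divide all its counts by $N$. Use it as a script for a size $N'\ge N$, stopping early if a sample would violate (S1). Condition (S2) holds by typicality and Lemma 2.

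Let $N'\to\infty$, with $N$ and $\tau$ fixed. The probability of stopping early tends to zero by the law of large numbers, and so does the error in Lemma 5. Hence, for large $N'$, some controller of the $N'$-swarm keeps $\mathbb E[X_t]/N'$ within $O(\eta)$ of the fixed run for all $t\le\tau$.

Let $Y_t(z)$ be the number of robots that this controller assigns to $z$ at time $t$. Consider the policy of $M$ that chooses $z$ at time $t$ with probability $\mathbb E[Y_t(z)]/\mathbb E[X_t(s_z)]$, and acts arbitrarily where the denominator vanishes. Its stream from $x_{N'}/N'$ is $\mathbb E[X_t]/N'$. Its stream from $\mu_0$ differs from this by at most $n/N'$, and therefore wins with margin $r_{\rm dist}+\varepsilon-O(\eta)>r_{\rm dist}$. This is a contradiction. ∎

## D Proof of Theorem 3

*Soundness.* Given a success certificate, play the actions from its third condition until the target is reached or $u=0$. There are finitely many configurations, so the drift of $u$ is bounded away from zero, and the process stops almost surely. Optional stopping gives $V_{N_\varepsilon}(r)\ge1/2$. Theorem 1 then implies $r<r^*+\varepsilon$, and hence the bound on $V_N(r-2\varepsilon)$.

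A failure certificate is a supermartingale under every controller, until the swarm wins or becomes unsafe. Thus $V_{N_\varepsilon}(r)\le1/2$. Theorem 1 implies $r>r^*-\varepsilon$, and hence the bound on $V_N(r+2\varepsilon)$.

*Completeness.* If $v(x_N)\le1/2$, the Bellman equations show that $v$ is a failure certificate. Otherwise, note that $t(x)$ is finite, because the optimal controller can win from every configuration with $v>0$. At a non-target configuration with $u(x)>0$, its action $y$ satisfies
$$\mathbb E_{x,y}[u]\ge v(x)-\theta\,(t(x)-1)>u(x).$$
So $u$ is a success certificate. Theorem 1 determines which case occurs when $|r-r^*|\ge\varepsilon$.

*Complexity.* The number $\log N_\varepsilon$ is polynomial in the input length. The counting MDP has at most $(N_\varepsilon+1)^m$ state-action pairs. Its transition probabilities are sums of at most $(N_\varepsilon+1)^{mn}$ products of multinomial probabilities, and have $N_\varepsilon\cdot\mathrm{poly}(|M|)$ bits. Steps 2 and 3 take time polynomial in its size. This gives the stated time bounds.

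By the soundness argument, each call establishes $r<r^*+\varepsilon$ or $r>r^*-\varepsilon$. The critical margin lies within $2$ of $g(\mu_0)$, so bisection with tolerance $\varepsilon/2$ solves the Margin problem. One call with $r=0$ solves the Gap problem, and hardness is Proposition 1. ∎

## E Proof of Proposition 1

EXPTIME equals alternating polynomial space (Chandra, Kozen and Stockmeyer, *Alternation*, J. ACM, 1981). Fix an alternating polynomial-space machine with binary branching, all of whose computations halt, and fix an input. Encode machine configurations by $k\ge1$ bits.

For $\beta\in\{0,1\}$, there is a polynomial-size Boolean formula $\phi_\beta(C,C')$, with negations only on variables, that permits exactly these moves:

- from a universal configuration, to its successor number $\beta$;
- from an existential configuration, to either successor;
- from an accepting configuration, to the initial configuration $C_0$.

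A rejecting configuration has no move. In each round an opponent chooses $\beta$, and a player chooses a permitted move. If the input is accepted, the player can continue forever. Otherwise, from every configuration reachable from $C_0$, the opponent can force a rejecting configuration within $2^{k+1}$ rounds.

*The instance.* Put $\omega=2^{-k}/200$. The MDP has the following disjoint parts.

- There are $k$ *registers*, each of mass $\omega$. Their states are pairs of bits (old, new), and action $a\in\{0,1\}$ leads from $(i,j)$ to $(j,a)$.
- A *coin* of mass $\omega$ has the same states, but its new bit is drawn uniformly.
- A *timer* of mass $1/2$ has one bit, which is drawn uniformly in each step.
- A sink holds the remaining mass.

Initially the old register bits encode an accepting configuration, the new ones encode $C_0$, and all other bits are $0$.

Obtain $h_\beta$ from $\phi_\beta(\text{old},\text{new})$ by replacing $\wedge$ and $\vee$ with $\min$ and $\max$, and replacing each literal with the mass in its register that satisfies it, minus $3\omega/4$. Set
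$$h(\mu)=\max_\beta\min\big(h_\beta(\mu),\ \mu(\text{old coin bit}=\beta)-\omega/4\big),\qquad g(\mu)=\mu(\text{timer}=1)-3/8.$$
By Theorem 1, it suffices to consider sizes $N$ for which $\omega N$ and $N/2$ are integers.

*Accepted inputs.* The controller reads $\beta$ as the majority of the new coin bits, and writes the player's reply unanimously into the registers. Then $h\ge\omega/4$ at all times. Almost surely all timer robots show $1$ at some time, and then $g=1/8$. Hence $r^*\ge\omega/4$.

*Rejected inputs.* Let $r=-\omega/8$, fix any controller, and decode each register bit by majority, breaking ties towards $0$. A register literal with value at least $r$ is satisfied by a strict majority. So, while the swarm stays in $H_r$, each decoded move satisfies $\phi_\beta$ for some $\beta$ shown by at least one coin robot.

In any $2^{k+1}$ consecutive steps, the coin robots unanimously follow the opponent's strategy with conditional probability at least $2^{-\omega N2^{k+1}}\ge e^{-N/100}$. The swarm then leaves $H_r$ within two further steps. The expected time to leave $H_r$ is therefore at most $(2^{k+1}+2)e^{N/100}$.

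Entering $T_r$ requires the number of timer robots showing $1$ to exceed its mean by at least $N/10$. By Hoeffding's inequality, this has conditional probability at most $e^{-N/25}$ in each step. Hence
$$V_N(r)\le(2^{k+1}+2)\,e^{N/100-N/25}\to0,$$
and so $r^*\le-\omega/8$. Taking $\varepsilon=\omega/8$ completes the reduction. ∎
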